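# SAMPLING RATES AND ALMOST SURE PREDICTION OF CONTINUOUS TIME STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

Morvai and Weiss estimate $E(X_\beta\mid X_s:s\le0)$ for a continuous time stationary process from samples at spacings $\beta/2^m$. We ask which other sampling rates will do. At spacing $\beta/n$ we consider the conditional expectation given the samples, and a recurrence time estimator that does not use the distribution. Along an infinite set of rates $n$, they converge almost surely for every integrable process if and only if the set is a finite union of divisibility chains. Under an $L\log L$ condition, their errors tend to zero almost surely in logarithmic mean over all $n$. Yet for some bounded mixing process with smooth paths they have, with positive probability, the wrong sign on a set of rates of upper density one. For weights satisfying two monotonicity conditions we find the exact boundary between these behaviours. Finally, no estimator is almost surely consistent along all rates for all bounded mixing processes with continuous paths.

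*Keywords:* nonparametric estimation, continuous time stationary processes, sampling, divisibility

*Classification:* 60G10, 60G25, 62G05, 11N25

## 1. INTRODUCTION

Cover [7] asked whether the conditional expectation of the next value of a stationary ergodic binary sequence can be learned, almost surely, from longer and longer segments of its past. Ornstein [19] showed that it can. Bailey [3], and later Ryabko [21], showed that the analogous forward problem, in which the target moves with time, has no solution. A simple recurrence time scheme for the backward problem was given by Morvai, Yakowitz and Györfi [18] and extended to integrable sequences by Algoet [2].

In continuous time the quantity to be estimated is
$$Z=E(X_\beta\mid X_s:s\le0),$$
where the lead time $\beta>0$ is fixed. Scarpellini [22] treated bounded processes under an ergodicity condition on the time $\beta$ map. Morvai and Weiss [17] obtained almost sure consistency assuming only $E|X_0|<\infty$. At its $m$th step their scheme reads the path at spacing $\beta/2^m$. Each grid contains the earlier ones, which makes the martingale convergence theorem available.

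In this paper we ask whether this choice of grids is only a convenience. (Think of a river gauge that is read $n$ times a week in order to forecast the level a week ahead. Does the forecast settle down as $n$ grows, or must the rate be raised by whole multiples?) The question arises even when the distribution is known. The predictors
$$Z_n=E(X_\beta\mid X_0,X_{-\beta/n},X_{-2\beta/n},\dots)$$
converge to $Z$ in mean, but they do not form a martingale. We show that their almost sure behaviour is governed by the arithmetic of the rates, even for bounded processes with infinitely differentiable paths.

The closest earlier results that we know concern Riemann sums of integrable functions. Jessen [15] proved almost everywhere convergence along divisibility chains, and Rudin [20] showed that it fails along all integers. Dubins and Pitman [11] proved convergence for bounded functions along sets such as $\{2^a3^b\}$. Bourgain [6] proved convergence of logarithmic means for square integrable functions. For prediction the set $\{2^a3^b\}$ turns out to be bad.

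Our counterexamples use false alarms of a rare event, an idea going back to the divergent martingales of Dieudonné [9] and Dubins and Pitman [12]. The new task is to produce the false alarms by sampling one stationary path, and to do so at almost all rates in a long range at once. The contrast between arithmetic and logarithmic means parallels that between the theorems of Besicovitch [4] and Davenport and Erdős [8] on sets of multiples. For the positive results we use random divisibility chains, in particular the zeta process of Lloyd [16]. Random chains were recently applied to primitive sets by Alexeev et al. [1].

Section 2 defines the estimator and states the results. Section 3 contains the proofs, and three auxiliary propositions are proved in the Appendix.

## 2. RESULTS

As in [17], a stationary process is given by $X_t=f\circ T_t$, where $T_t$ is a jointly measurable group of measure preserving transformations of a probability space. Ergodicity is not assumed. We take $\beta$ as the unit of time, so that $\beta=1$. The *record at rate $n$* is the sequence $(X_0,X_{-1/n},X_{-2/n},\dots)$.

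Let $[x]^j=2^{-j}\lfloor 2^jx\rfloor$. Fix $n$ and put $\lambda_{n,0}=0$. For $j=1,2,\dots$ form the word
$$U_{n,j}=\big([X_{-i/n}]^j:\ 0\le i\le n\lambda_{n,j-1}\big)$$
and define
$$\tau_{n,j}=\min\{t\in\{1,2,\dots\}:[X_{-t-i/n}]^j=[X_{-i/n}]^j\text{ for }0\le i\le n\lambda_{n,j-1}\},$$
$$\lambda_{n,j}=\lambda_{n,j-1}+\tau_{n,j}.$$
These times are almost surely finite by Poincaré's recurrence theorem. Our estimate is
$$R_n=\frac1n\sum_{j=n+1}^{2n}X_{1-\tau_{n,j}}. \tag{1}$$
This is the recursion of [17], with the grid held fixed and the first $n$ recurrences left out of the average. Note that $R_n$ uses only a finite, random part of the record at rate $n$.

Write
$$e_n=|Z_n-Z|+|R_n-Z|,\qquad \bar e_n=|Z_n+Z|+|R_n+Z|.$$
Thus $\bar e_n$ is small when both forecasts are close to the negative of the correct one. We shall see that $Ee_n\to0$ whenever $E|X_0|<\infty$. A *chain* is a set of positive integers that is totally ordered by divisibility.

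**Theorem 1.** *Let $A$ be an infinite set of positive integers.*

*(a) If $A$ is a finite union of chains and $E|X_0|<\infty$, then $e_n\to0$ almost surely along $A$.*

*(b) If $A$ is not a finite union of chains, there is a bounded mixing process with $C^\infty$ paths for which, with positive probability, $|Z|=1$ and $\liminf_{n\in A}\bar e_n=0$.*

Note that the rates $2^m+1$ fall under (b), since they include the pairwise coprime Fermat numbers.

**Theorem 2.** *Let $w_1\ge w_2\ge\dots>0$. Assume that $nw_n$ is monotone and that $W_M=w_1+\dots+w_M\to\infty$.*

*(a) If $W_{M^2}=O(W_M)$, then for every process with $E(|X_0|\log^+|X_0|)<\infty$,*
$$\lim_{M\to\infty}\frac1{W_M}\sum_{n\le M}w_ne_n=0\quad\text{almost surely.} \tag{2}$$
*If only $E|X_0|<\infty$, the same holds with $\min(e_n,1)$ in place of $e_n$.*

*(b) If $W_{M^2}/W_M$ is unbounded, there is a bounded mixing process with $C^\infty$ paths for which, with positive probability, $|Z|=1$ and*
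$$\liminf_{M\to\infty}\frac1{W_M}\sum_{n\le M}w_n\bar e_n=0. \tag{3}$$

Note that finitely many weights may be changed freely. The weights $(\log n)^a/n$ fall under (a) for every $a\ge0$. The weights $\exp((\log n)^a)/n$ with $0<a<1$ fall under (b), and so do constant weights. In particular, the rates at which the error exceeds a given positive number almost surely have logarithmic density zero, but they may have upper density one.

The last theorem allows arbitrary estimators.

**Theorem 3.** *(a) Let $H_n=h_n(X_0,X_{-1/n},\dots)$, where the $h_n$ are any Borel functions. There is a bounded mixing process with continuous paths for which, with positive probability, $H_p$ does not tend to $Z$ as $p$ runs through the primes.*

*(b) Let $d(n)=\gcd(n,k!)$, where $k$ is the largest integer with $k!\le n$. If $E(|X_0|\log^+|X_0|)<\infty$, then*
$$\lim_{M\to\infty}\frac1M\sum_{n\le M}e_{d(n)}=0\quad\text{almost surely.}$$

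Note that $R_{d(n)}$ can be computed from the record at rate $n$. Discarding samples therefore restores convergence in arithmetic mean, although no method gives convergence along all rates.

## 3. PROOF OF THE THEOREMS

### The positive results

Assume $E|X_0|<\infty$. Let $\mathcal G_{n,j}=\sigma(U_{n,j})$, $\xi=|X_1|+1$ and $c_n(x)=\max(-n,\min(n,x))$. Put
$$y_{n,j}=c_n([X_{1-\tau_{n,j}}]^j),\qquad m_{n,j}=E\big(c_n([X_1]^j)\mid\mathcal G_{n,j}\big).$$
Decompose $R_n=R_n'+R_n''+R_n'''$, where the three terms are the averages over $n<j\le2n$ of
$$X_{1-\tau_{n,j}}-y_{n,j},\qquad y_{n,j}-m_{n,j},\qquad m_{n,j}.$$
By Proposition 4.1 in the Appendix, $\xi_{n,j}=|X_{1-\tau_{n,j}}|+1$ has the law of $\xi$, and the $y_{n,j}-m_{n,j}$ are martingale differences in $j$. Hence
$$|R_n'|\le2^{-n}+\frac1n\sum_{j=n+1}^{2n}\xi_{n,j}I_{\{\xi_{n,j}>n\}},\qquad E(R_n'')^2\le\frac1nE\min(\xi,n)^2. \tag{4}$$
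These bounds and Proposition 4.1(c) give $Ee_n\to0$.

Now let $n_1<n_2<\dots$ be a chain. Since $n_{i+1}\ge2n_i$, for $x\ge1$ we have
$$\sum_{n_i<x}n_i\le2x,\qquad\sum_{n_i\ge x}\frac1{n_i}\le\frac2x,\qquad\#\{i:n_i<x\}\le1+\log_2x. \tag{5}$$
Thus $\sum_in_iP(\xi>n_i)\le2E\xi$, and the Borel–Cantelli lemma gives $R'_{n_i}\to0$ almost surely. Also $\sum_iE(R''_{n_i})^2\le4E\xi$, so $R''_{n_i}\to0$ almost surely.

The ranges $n_i<j\le2n_i$ follow one another without overlap. By Proposition 4.1(a), the corresponding $\mathcal G_{n_i,j}$ form a single increasing sequence. Along it, $c_{n_i}([X_1]^j)$ tends to $X_1$ and is dominated by $\xi$. The dominated convergence theorem for conditional expectations along a filtration [5, Theorem 2] shows that $m_{n_i,j}$ converges almost surely. So does the martingale $Z_{n_i}$. Both limits equal $Z$ by Proposition 4.1(c). Hence $e_{n_i}\to0$ almost surely, and Theorem 1(a) follows.

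Suppose in addition that $E(\xi\log\xi)<\infty$. By (4) and (5),
$$E\sup_i|R'_{n_i}|\le1+E\big(\xi(1+\log_2\xi)\big),\qquad E\sup_i|R''_{n_i}|\le2(E\xi)^{1/2}.$$
Doob's $L\log L$ inequality bounds $E\sup_i|R'''_{n_i}|$ and $E\sup_i|Z_{n_i}|$. Therefore
$$E\sup_ie_{n_i}\le C, \tag{6}$$
where $C$ does not depend on the chain.

Let $N_1\mid N_2\mid\cdots$ be random integers tending to infinity, defined on a second probability space with expectation $E'$. By Theorem 1(a), (6) and Fubini's theorem, for almost every path of the process we have $e_{N_k}\to0$ almost surely on the second space, and $E'\sup_ke_{N_k}<\infty$. Consequently
$$E'e_{N_k}\to0\quad\text{almost surely.} \tag{7}$$
For $\min(e_n,1)$ the bound (6) is not needed, so $E|X_0|<\infty$ suffices.

To prove Theorem 2(a), take independent standard exponential variables $\kappa_p$ indexed by the primes, and put
$$N(s)=\prod_pp^{\lfloor\kappa_p/(s\log p)\rfloor},\qquad s>1.$$
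The exponent of $p$ is at least $a$ with probability $p^{-as}$. So $N(s)=n$ with probability $n^{-s}/\zeta(s)$. As $s$ decreases to $1$, the $N(s)$ run through a chain and tend to infinity. For $s=1+1/\log M$ we have $\zeta(s)\le1+\log M$, and $n^{-s}\ge1/(3n)$ for $n\le M$. By (7),
$$\sum_{n\le M}\frac{e_n}n\le3(1+\log M)\,E'e_{N(s)}=o(\log M)\quad\text{almost surely.} \tag{8}$$

If $nw_n$ is nonincreasing, summation by parts writes the mean in (2) as a convex combination of logarithmic means. The coefficient of each fixed one tends to zero, so (2) follows from (8). If $nw_n$ is nondecreasing and $W_{M^2}\le C_1W_M$, then
$$Mw_M\log M\le\sum_{n=M}^{M^2}w_n\le C_1W_M.$$
Hence $w_n/W_M\le C_1/(n\log M)$ for $n\le M$, and (2) again follows. The same argument applies to $\min(e_n,1)$.

For Theorem 3(b), choose compatible uniformly distributed residues $x_k$ modulo $k!$, and put $N_k=\gcd(x_k,k!)$. Then $N_k\mid N_{k+1}$, and $N_k\to\infty$ almost surely because $\sum1/p=\infty$. By (7), $a_k=E'e_{N_k}\to0$ almost surely. Since $a_k$ is the average of $e_{\gcd(n,k!)}$ over any $k!$ consecutive integers,
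$$\sum_{n\le M}e_{d(n)}\le\sum_{k:\,k!\le M}\min\big(M,(k+1)!\big)\,a_k.$$
The coefficients on the right sum to at most $3M$, so the right side is $o(M)$.

### The form of the counterexamples

Fix smooth functions $\mu:\mathbb R\to[0,3]$ and $\phi:\mathbb R\to[0,1]$ such that

- $\mu$ vanishes outside $[-0.2,0.1]$, and $\{\mu\ge2\}=[-0.1,0]$;
- $\phi$ vanishes outside $[1,2]$, and equals $1$ on $[1.2,1.9]$.

A *message* is a random continuous function $g:\mathbb R\to[-1,1]$ vanishing outside $[0.1,0.2]$, together with a sign $Y=\pm1$ that is determined by $g$.

Let $\dots<\sigma_0\le0<\sigma_1<\dots$ be a stationary renewal process with spacings uniform on $[3,4]$. Take independent copies $(g^{(i)},Y^{(i)})$ of a message, independent of the renewal process, and put
$$X_t=\sum_i\big(\mu+g^{(i)}+Y^{(i)}\phi\big)(t-\sigma_i). \tag{9}$$
We call the $i$th term *day $i$*. Different days have disjoint supports, and $|X_t|\le3$. The process is mixing, being a factor of an independently marked renewal process with absolutely continuous spacings.

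Below, variables without a day index belong to day $0$. Put
$$\theta=-\sigma_0,\qquad G=\{0.3\le\theta\le0.8\}.$$
Then $P(G)=1/7$, and given $G$ the variable $\theta$ is uniform on $[0.3,0.8]$. The event $G$ belongs to the past. On it, the past reveals $\theta$ and $g$, while the term $Y\phi$ has not yet begun. Thus
$$Z=X_1=Y\quad\text{almost surely on }G. \tag{10}$$

### Proof of Theorems 1(b) and 2(b)

For a finite set $B$ of positive integers, let $\rho(B)$ be the density of the set of multiples of its elements. Note that $1/n\le\rho(B)$ for $n\in B$. Call nonempty finite sets $B_1,\dots,B_K$ a *$(K,\eta)$-family* if $\rho(B_k)\le\eta$ for all $k$ and no element of one set divides an element of another. Suppose that such a family is supplied whenever $K\eta<1$. We construct a message from these families and specify the families at the end.

*The message.* Put $\delta_l=2^{-l^2}$ and $K_l=4^l/\delta_l$, so that $\sum_{l'>l}\delta_{l'}\le4^{-l}\delta_l$. Fix a decreasing sequence $\eta_l>0$ and disjoint closed intervals in $(0.1,0.2)$, called *slots*, as follows. Level $l$ has one slot $S_l$ and slots $S_{l,k,r}$ for $1\le k\le K_l$ and $1\le r\le2l$. Each has length $4\eta_l$ and lies at distance more than $2\eta_l$ from every other slot. Since all these slots fit into $(0.1,0.2)$, we have $K_l\eta_l<1$, $\eta_l<0.1$ and $K_l\eta_l\to0$.

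For $l=1,2,\dots$ in turn, take a $(K_l,\eta)$-family $B_{l,1},\dots,B_{l,K_l}$ with $\eta\le\eta_l$ and $\eta<\gamma_{l'}$ for all $l'<l$. Let $Q_l$ be twice the product of all its elements, and put $\gamma_l=2^{-l}/Q_l$. Every $n\in B_{l,k}$ then satisfies
$$1/n\le\eta_l,\qquad1/n<\gamma_{l'}\quad(l'<l). \tag{11}$$

Let $J_1,J_2,\dots$ be independent, with $P(J_l=0)=\delta_l$ and with the values $1,\dots,K_l$ equally likely. Put $\epsilon_l=-1$ if $J_l=0$, and $\epsilon_l=1$ otherwise. Let $Y=\prod_l\epsilon_l$. Almost surely, only finitely many factors are $-1$.

The function $g$ vanishes outside the slots. In $S_l$ it vanishes unless $J_l=0$. In that case it is a fixed smooth bump, negative on an open interval of length $\gamma_l$ and zero elsewhere. In particular, $g$ determines $Y$.

For the slot $S_{l,k,r}$, let $I$ be the set of integers $x$ for which the cell $[x/Q_l,(x+1)/Q_l]$ lies in the slot. Then $|I|\ge4\eta_lQ_l-2\ge3\eta_lQ_l$. Let $\mathcal C\subset\mathbb F_2^I$ consist of the vectors whose sum over each residue class modulo $Q_l/b$ is zero, for every $b\in B_{l,k}$. Choose
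$$v\text{ uniformly from }\mathbb F_2^I\text{ if }J_l\in\{0,k\},\qquad v\text{ uniformly from }\mathcal C\text{ otherwise.}$$
Given the $J_l$, these choices are independent for different slots. On cell $x$ put $g(s)=-\alpha_lv_x\psi(Q_ls-x)$, where $v_x\in\{0,1\}$ and $\psi$ is smooth, positive on $(0,1)$ and zero elsewhere. On the rest of the slot put $g=0$.

Choose $\alpha_l>0$ and the bump in $S_l$ so small that the level $l$ part of $g$ and its first $l$ derivatives are bounded by $2^{-l}$. Then (9) has $C^\infty$ paths.

*A decoder.* Fix $n\in B_{l,k}$. Let $-\hat\theta$ be the latest sampling time in $[-1,0]$ at which $X\ge2$. Let $G'$ be the event that this time exists and $0.3\le\hat\theta\le0.9$. Then $G\subset G'$. On $G'$ we have $\theta\le\hat\theta<\theta+1/n$, so $0.2<\theta\le0.9$ and $X_1=Y$.

On $G'$, (11) and the separation of the slots allow us to tell which negative samples lie in any given slot of level at most $l$. Make the following guesses.

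- For $l'<l$, guess $\epsilon_{l'}=-1$ exactly when $S_{l'}$ contains a negative sample. By (11), this guess is correct.
- Guess $\epsilon_l=-1$ exactly when one of the slots $S_{l,k,r}$, $1\le r\le2l$, contains an odd number of negative samples.
- For $l'>l$, guess $\epsilon_{l'}=1$.

Let $V_n$ be the product of the guesses on $G'$, and zero elsewhere. Both $G'$ and $V_n$ are functions of $([X_{-i/n}]^1)_{0\le i\le n}$.

Almost surely, the samples in $S_{l,k,r}$ read the bits $v_x$ on exactly one residue class modulo $Q_l/n$ in $I$. Thus all $2l$ parities are even if $J_l\notin\{0,k\}$, and they are independent fair bits otherwise. So $V_n\ne Y$ can occur on $G'$ in only three ways: $J_{l'}=0$ for some $l'>l$; $J_l=k$; or $J_l=0$ and all the parities are even. Given the renewal points, each has probability at most $4^{-l}\delta_l$. Therefore
$$E\big(|X_1-V_n|I_{G'}\big)\le6\cdot4^{-l}\delta_l.$$
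The same bound holds with $Z_n$ in place of $X_1$, by Jensen's inequality. It holds with $R_n$ in place of $X_1$ by Proposition 4.1(b), because $G'$ and $V_n$ are $\mathcal G_{n,j}$-measurable for $j\ge2$. Hence $D_n=|Z_n-V_n|+|R_n-V_n|$ satisfies
$$E(D_nI_G\mid J_l=0)\le12\cdot4^{-l}. \tag{12}$$

*The false alarm.* Let $G_l$ be the part of $G$ on which no point of $\theta+Q_l^{-1}\mathbb Z$ lies in the interval of length $\gamma_l$ chosen in $S_l$. Since $Q_l$ is even, $P(G\setminus G_l)=2^{-l}P(G)$.

We claim that, on $G_l$, the joint law of $\theta$ and the record at rate $n$ is the same given $J_l=k$ as given $J_l=0$. Only the level $l$ slots of day $0$ could make a difference, and on $G_l$ the bump in $S_l$ is not sampled. Given $J_l=0$, all the level $l$ bits that are read are independent and fair. Given $J_l=k$, this is still true in the slots $S_{l,k,r}$, by definition. It is true in $S_{l,k',r}$ for $k'\ne k$ by Proposition 4.2, since no element of $B_{l,k'}$ divides $n$ and $|I|\ge3\eta_lQ_l$. This proves the claim.

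As $D_n$ is a function of the record, (12) yields
$$E(D_nI_{G_l}\mid J_l=k)\le12\cdot4^{-l}.$$
But when $J_l=k$ we have $V_n=-Y$ on $G$, unless all the parities are even or $J_{l'}=0$ for some $l'>l$. These exceptions have conditional probability at most $2\cdot4^{-l}$. Using (10), we obtain
$$E(\bar e_nI_{G_l}\mid J_l=k)\le20\cdot4^{-l}\qquad(n\in B_{l,k}).$$

Let $\nu_{l,k}$ be any probability measures on the sets $B_{l,k}$. Average the last bound over $n$ and $k$, and sum over $l$. Almost surely on $G$, the event $G_l\cap\{J_l\ne0\}$ occurs for all large $l$. We conclude that
$$\lim_{l\to\infty}\sum_{n\in B_{l,J_l}}\nu_{l,J_l}(n)\,\bar e_n=0\quad\text{almost surely on }G. \tag{13}$$

*The families for Theorem 1(b).* By Dilworth's theorem [10], a partially ordered set whose antichains have at most $K$ elements is a union of $K$ chains. So $A$ contains arbitrarily large antichains. Discarding their elements below $1/\eta$, we obtain $(K,\eta)$-families of singletons in $A$. Now (10) and (13) give Theorem 1(b).

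*The families for Theorem 2(b).* We use the following theorem of Erdős [13] (see Ford [14] for sharp bounds). For every $\eta>0$ there are $\varepsilon>0$ and $y_0$ such that, for $y\ge y_0$, the integers with a divisor in $(y,y^{1+\varepsilon}]$ have density at most $\eta$.

Fix $K$ and $\eta$, and take this $\varepsilon$. Write $W(y)=W_{\lfloor y\rfloor}$. The ratio $W(y^{1+\varepsilon})/W(y)$ is unbounded, since otherwise iteration would bound $W_{M^2}/W_M$. We choose $y_1,\dots,y_K\ge y_0$ successively, with $y_k>y_{k-1}^{1+\varepsilon}$. Put $M_k=\lfloor y_k^{1+\varepsilon}\rfloor$, and let $B_k$ consist of the integers in $(y_k,M_k]$ that have no divisor in $B_1\cup\dots\cup B_{k-1}$.

The excluded multiples form a periodic set of density at most $(K-1)\eta$. Since $w_n$ is nonincreasing, a residue class modulo $q$ has weight at most $w_1+W_M/q$ in $[1,M]$. Taking $y_k$ large and $W(y_k)/W(M_k)$ small, we can therefore arrange that
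$$\sum_{n\in B_k}w_n\ge(1-K\eta)W_{M_k}.$$
The sets $B_k$ form a $(K,\eta)$-family.

Apply (13) with $\nu_{l,k}$ proportional to the weights. Since $\bar e_n\le12$ and $K_l\eta_l\to0$, the mean in (3) tends to zero along the endpoints $M_k$ belonging to the sets $B_{l,J_l}$. This proves Theorem 2(b). □

### Proof of Theorem 3(a)

As in [3] and [21], the process is built by successive modifications that depend on the estimator. We use the *active* and *dormant masks* of order $k\ge2$ from Proposition 4.3, with the associated integers $q_k$ and $\Pi_k$.

Let $\psi_k:[0,1]\to[0,1]$ be continuous, zero at both ends and equal to $1$ on $[2^{-k},1-2^{-k}]$. Choose continuous functions $0\le g_l\le2^{-l}$ with disjoint supports in $(0.1,0.2)$, and points $s_l$ with $g_l(s_l)>0$. Take independent signs $\epsilon_l$ with $P(\epsilon_l=-1)=2^{-l}$, and independent masks $u_{l,k}$ of order $k$, independent of the signs. For each $l$, at most one of the masks $u_{l,k}$ will be active. With $\{\cdot\}$ denoting fractional part, put $Y=\prod_l\epsilon_l$ and
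$$g(s)=\sum_l\epsilon_lg_l(s)\prod_{k\ge2}\Big(1-2u_{l,k}\big(\lfloor\Pi_k(s-s_l)\rfloor\big)\,\psi_k\big(\{\Pi_k(s-s_l)\}\big)\Big).$$
By Proposition 4.3(a), almost surely each product has only finitely many factors that are not identically $1$. Hence $g$ is continuous and $|g|\le1$. Also $g(s_l)=\epsilon_lg_l(s_l)$, so $g$ determines $Y$. We use this message in (9).

We choose $1=k_0<k_1<k_2<\dots$ by induction. Let $P_l$ be the law under which $u_{1,k_1},\dots,u_{l-1,k_{l-1}}$ are active and all other masks are dormant, on every day. If under $P_l$ the $H_p$ do not converge to $Z$ in probability, we are done. Otherwise (10) allows us to choose $k_l>k_{l-1}$ so that
$$P_l(G,\ |H_p-Y|\ge1)\le4^{-l}\quad\text{for all primes }p>k_l. \tag{14}$$
If the induction never stops, let $P$ be the law under which exactly the masks $u_{l,k_l}$, $l\ge1$, are active.

Fix $l$, and write $k=k_l$, $\Pi=\Pi_k$, and $u$ for the mask $u_{l,k}$ of day $0$. Put $x_0=\lfloor\Pi(\theta-s_l)\rfloor$. Let $p^*$ be the least prime in $(k,q_k]$ such that $u(x_0+i\Pi/p^*)=1$ whenever $p^*\nmid i$, and set $p^*=0$ if there is none. The law of $u$ is shift invariant. So $p^*$ is independent of the renewal points, the signs and all the other masks.

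Let $F_l$ be the event that $G$ occurs, $\epsilon_l=1$, $p^*\ne0$ and $\psi_k(\{\Pi(\theta-s_l)\})=1$. Since $\Pi$ is even, the last fractional part is uniform given $G$. By Proposition 4.3(c),
$$P(G\setminus F_l)\le2^{-l}+2^{1-k}+2^{1-k}\le3\cdot2^{-l}.$$

Modify day $0$ by setting $\epsilon_l=-1$ and $u\equiv0$. Denote the resulting sign and estimates by $\tilde Y$ and $\tilde H_p$. Together with $\theta$, they are independent of $p^*$. On $G$, a sampling time $-i/p^*$ that falls in the support of $g_l$ on day $0$ has $0<i<p^*$. Thus on $F_l$, the factor coming from $u$ equals $-1$ at every such time, and the modification leaves the record at rate $p^*$ unchanged. Hence
$$H_{p^*}=\tilde H_{p^*}\quad\text{and}\quad\tilde Y=-Y\qquad\text{on }F_l. \tag{15}$$

Now fix a prime $p\in(k,q_k]$. Given the renewal points, the record at rate $p$ reads each mask of order $k'\ge k$ only on one residue class modulo $\Pi_{k'}/p$. By Proposition 4.3(b), making such masks dormant instead of active does not change the joint law of the record, $\theta$ and the signs.

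It follows that $(\theta,\tilde H_p,\tilde Y)$ has under $P$ the law of $(\theta,H_p,Y)$ under $P_l$, conditioned on $\epsilon_l=-1$ and $u\equiv0$. This condition has $P_l$-probability at least $2^{-l-1}$. So (14) gives
$$P(G,\ |\tilde H_p-\tilde Y|\ge1)\le2^{1-l}.$$
Averaging over $p^*$ and using (15), we get $P(F_l,\ |H_{p^*}+Y|\ge1)\le2^{1-l}$. By the Borel–Cantelli lemma, almost surely on $G$, for every large $l$ there is a prime $p>k_l$ with $|H_p+Y|<1$. By (10), this prime satisfies $|H_p-Z|>1$. □

## 4. APPENDIX

Part (b) of the first proposition is the basic identity behind recurrence time schemes; cf. [2, 17, 18].

**Proposition 4.1.** *The following hold up to null sets.*

*(a) If $n\mid n'$ and $j\le j'$, then $\mathcal G_{n,j}\subset\mathcal G_{n',j'}$. Moreover, $[X_{1-\tau_{n,j}}]^j$ is $\mathcal G_{n,j+1}$-measurable.*

*(b) The pairs $(U_{n,j},X_{1-\tau_{n,j}})$ and $(U_{n,j},X_1)$ have the same law.*

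*(c) If $E|X_0|<\infty$, then $E(X_1\mid\mathcal G_{n,j})\to Z$ in mean as $\min(n,j)\to\infty$, and $Z_n\to Z$ in mean.*

*Proof.* The recursion that produces $\lambda_{n,j}$ reads only the samples in $[-\lambda_{n,j},0]$, quantized at levels at most $j$. This gives the second assertion of (a). If $n\mid n'$ and $\lambda_{n,j-1}\le\lambda_{n',j-1}$, every recurrence of $U_{n',j}$ is a recurrence of $U_{n,j}$. By induction, $\lambda_{n,j}\le\lambda_{n',j}$ for all $j$. Thus $U_{n',j'}$ contains everything needed to compute $U_{n,j}$, which proves (a).

By the same observation, an atom $\{U_{n,j}=u\}$ is the cylinder set on which the quantized samples spell the word $u$. On this set, $T_{-\tau_{n,j}}$ is the first return map of $T_{-1}$. It therefore preserves the restriction of $P$, which proves (b).

For (c), approximate $Z$ in mean by $\chi(X_{t_1},\dots,X_{t_r})$, with $\chi$ bounded and continuous and all $t_i\le0$. A measurable stationary process is continuous in probability. So we may replace each $X_{t_i}$ by $[X_{\lceil nt_i\rceil/n}]^j$, with an error tending to zero in mean. The resulting variable $V$ is $\mathcal G_{n,j}$-measurable for large $j$, since $\lambda_{n,j-1}\ge j-1$. Finally, $E|E(X_1\mid\mathcal G)-Z|\le2E|V-Z|$ for every $\sigma$-field $\mathcal G$ of the past for which $V$ is measurable. □

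The next proposition constructs a parity check code. The checks are visible at every rate in $B$, while a rate with no divisor in $B$ sees only independent fair bits.

**Proposition 4.2.** *Let $B$ be a finite set of positive integers, none of which divides $n$. Let $Q$ be a common multiple of $B\cup\{n\}$, and let $I$ be an interval of integers with $|I|\ge(2\rho(B)+1/n)Q$. Let $\mathcal C\subset\mathbb F_2^I$ consist of the vectors with zero sum on every residue class modulo $Q/b$, for every $b\in B$. Then the coordinates of a uniformly chosen element of $\mathcal C$ on any one residue class modulo $Q/n$ are independent fair bits.*

*Proof.* Put $a=Q/n$, take $I=\{1,\dots,|I|\}$, and fix a class $\Gamma$ modulo $a$. Let $\mathcal H\subset\mathbb F_2^{\mathbb Z}$ be spanned by the indicators of the residue classes modulo $Q/b$, $b\in B$. The restriction of $\mathcal H$ to $I$ is the annihilator of $\mathcal C$. To show that $\mathcal C$ projects onto $\mathbb F_2^{I\cap\Gamma}$, it is enough to prove that every $h\in\mathcal H$ vanishing on $I\setminus\Gamma$ is zero.

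Over $\mathbb C$, these indicators have the same span as the characters $e^{2\pi ikx/Q}$ with $k$ a multiple of an element of $B$. That span has dimension $\rho(B)Q$. Reduction modulo $2$ cannot increase rank, so $D=\dim\mathcal H\le\rho(B)Q$. Since $\mathcal H$ is shift invariant, each of its elements satisfies a linear recurrence of order at most $D$. Being periodic, it vanishes identically if it vanishes at $D$ consecutive integers.

Let $m=\lceil D/a\rceil$, so that $D+ma\le|I|$. On $\{1,\dots,D\}$, the $m+1$ shifts $h(\cdot+ia)$, $0\le i\le m$, are supported on the at most $m$ points of $\Gamma$. They are therefore linearly dependent there, and hence on all of $\mathbb Z$. So along each class modulo $a$, the sequence $h$ satisfies a recurrence of order at most $m$. On each class other than $\Gamma$ it has $m$ consecutive zeros in $I$. Thus $h$ vanishes on $\mathbb Z\setminus\Gamma$.

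For each prime $p\mid a$, let $p^{r_p}$ be the smallest power of $p$ not dividing $n$, and put $t_p=Q/p^{r_p}$. Every $b\in B$ is divisible by one of these powers, and the corresponding $t_p$ is then a multiple of $Q/b$. The product of the difference operators with steps $t_p$ therefore annihilates $\mathcal H$. In other words,
$$\sum_{S}h\Big(x+\sum_{p\in S}t_p\Big)=0\quad\text{for all }x,$$
where $S$ runs over all sets of prime divisors of $a$. For nonempty $S$, the number $\sum_{p\in S}t_p/a=\sum_{p\in S}n/p^{r_p}$ is not an integer, since each $p\in S$ occurs in exactly one reduced denominator. So for $x\in\Gamma$ the identity reduces to $h(x)=0$. □

The last construction, like Rudin's [20], exploits the independence of residues modulo many primes.

**Proposition 4.3.** *There are increasing integers $q_k>k$, $k\ge2$, with the following property. Let $\Pi_k$ be the product of the primes up to $q_k$. For each $k$ there are two random sequences $u,u':\mathbb Z\to\{0,1\}$ with shift invariant laws, called the active and the dormant mask of order $k$, such that:*

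*(a) $P(u'\equiv0)\ge1-2^{1-k}$;*

*(b) for every prime $p\le q_k$, the restrictions of $u$ and $u'$ to any residue class modulo $\Pi_k/p$ have the same law;*

*(c) with probability at least $1-2^{1-k}$, there is a prime $p\in(k,q_k]$ such that $u(i\Pi_k/p)=1$ whenever $p\nmid i$.*

*Proof.* Put $L=2^k$, and take $q_k$ so large that
$$L\exp\Big(-\frac1L\sum_{k<p\le q_k}\frac1p\Big)\le\frac1L. \tag{16}$$
For the primes $p\le q_k$, choose $b_p$ uniformly modulo $p$ and $a_p$ uniformly among the nonzero residues modulo $L$. Choose $a_0$ uniformly modulo $L$. All choices are independent. Let $\chi_p$ be the indicator of the class $b_p$ modulo $p$, and put
$$\Sigma(x)=a_0+\sum_pa_p\chi_p(x)\pmod L,\qquad u(x)=I_{\{\Sigma(x)=0\}}.$$
With probability $1-2/L$ let $u'\equiv0$. Otherwise let $u'$ be the sum modulo $2$ of all the $\chi_p$ and an independent fair bit. This gives (a).

On a class modulo $\Pi_k/p$, every $\chi_{p'}$ with $p'\ne p$ is constant. There $\Sigma=a+a_p\chi_p$, where $a$ is uniform and independent of $(a_p,b_p)$. So, independently of $b_p$, the restriction of $u$ equals $\chi_p$ with probability $1/L$, equals $1-\chi_p$ with probability $1/L$, and is zero otherwise. The same is true of $u'$, which gives (b).

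By (16), with probability at least $1-1/L$, every nonzero residue modulo $L$ occurs as $a_p$ for some prime $p\in(k,q_k]$ with $b_p=0$. Also $P(\Sigma(0)\ne0)=1-1/L$. When both events occur, choose such a prime with $a_p=\Sigma(0)$. For $p\nmid i$ we then have $\Sigma(i\Pi_k/p)=\Sigma(0)-a_p=0$. This proves (c). □
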